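\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{How Many Degrees of Freedom Is a Line of Sight Worth\\ with Non-Signaling Assistance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that non-signaling (NS) assistance can multiply the degrees of freedom (DoF) of a partially connected wireless broadcast network, but gives no gain in a fully connected network of statistically identical users. We ask what happens in a fully connected network when each user has its own line of sight. The setting is a real Gaussian broadcast channel with $B$ transmit antennas, $K$ single-antenna receivers, fading that is i.i.d.\ over time and known only to the receivers, and NS assistance among all parties. Under Rician fading with known means $h_k$ and identity covariance, the classical sum-DoF is $1$. We prove that the NS-assisted sum-DoF $d_\Sigma^{\NS}$ satisfies
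\[
\Delta\le d_\Sigma^{\NS}\le \min\Big\{4\Delta+1,\ \big(\sqrt{\Delta}+5+\sqrt{8\log (2K)}\big)^2\Big\},
\]
where $\Delta$ is the maximum of $\tr[A(I+A)^{-1}]$ over convex combinations $A$ of the matrices $h_kh_k^\top$. Thus $d_\Sigma^{\NS}/\Delta\to1$ whenever $\Delta/\log(2K)\to\infty$. For i.i.d.\ Gaussian means with Rice factor $\kappa$, as $K\to\infty$ with $B/K\to\gamma$, the DoF per user converges in probability to the smaller root of $\delta=\kappa(1-\delta)(\gamma-\delta)$. A square system with $\kappa=2$ therefore has about $K/2$ DoF instead of $1$. For arbitrary fading laws with finite second moments, we express the DoF region through the least expected rank of a coupling of those laws. We also show that the signal-to-interference ratios of any fixed linear precoder yield the achievable DoF $\E[\mathrm{SIR}_k/(1+\mathrm{SIR}_k)]$. The Rician converse rests on constructing low-rank random matrices whose rows have exactly prescribed Gaussian laws.
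\end{abstract}

\section{Introduction}
A non-signaling (NS) resource is a correlation, shared in advance, that cannot carry information unless it is combined with a channel. Such resources include everything that quantum entanglement can produce, and more. They leave the capacity of a point to point channel unchanged \cite{Matthews}, but they can change the capacity of a network. This paper measures their effect on a standard model of the multi-antenna downlink.

\subsection{NS-Assisted Broadcast in Prior Works}
Fawzi and Ferm\'e \cite{FF} asked whether NS assistance can enlarge the capacity region of a broadcast channel (BC). Yao and Jafar \cite{YJ1} showed that it can, using the coordinated multipoint (CoMP) BC, in which the transmitter knows only which links are present. For a triangular connectivity pattern they found that the sum-DoF rises from $1$ to $K$. Over finite fields they bounded the NS-assisted sum-DoF of any pattern between its triangle number and its min-rank. For a fully connected network with identically distributed links they proved that there is no gain. Further capacity results followed in \cite{YJ2}. The most general one \cite{YJ3} identifies the NS-assisted capacity region of every finite-alphabet BC with Sato's region, which is defined by a minimization over all joint channel laws with the given marginals \cite{Sato}.

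In the DoF gains of \cite{YJ1}, the transmitter knows that certain channel coefficients are \emph{exactly} zero. Knowledge of finite precision, such as a known line-of-sight component beneath unknown scattering, is of a different kind. Lapidoth, Shamai and Wigger \cite{LSW} conjectured, and Davoodi and Jafar \cite{DJ} proved, that it leaves a classical transmitter with one DoF in total, however many antennas it has. This suggests the following questions.
\begin{enumerate}
\item[Q1.] Can NS assistance increase the DoF of a \emph{fully connected} network, when the transmitter knows the channels only to finite precision?
\item[Q2.] If so, how does the number of DoF depend on that precision?
\end{enumerate}
The formula of \cite{YJ3} indicates where to look, but it does not evaluate the minimization, which here is a $K$-marginal optimal transport problem in $\R^B$. We solve that problem for Rician fading, within a constant factor in general and to leading order for large arrays.

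\subsection{NS Assistance with a Line of Sight}
Throughout, channels are real, fading is i.i.d.\ over time with finite second moments, each receiver knows its own channel, and all $K+1$ parties may share an NS box.

We first show (Theorem \ref{thm:region}) that the DoF region is governed by the \emph{coupling rank}, the least expected rank of a random matrix whose rows have the users' fading laws. This is a high-SNR counterpart of \cite{YJ3}, and its proof adapts the authentication scheme of that paper. For two users with nonzero channel vectors, the sum-DoF is $1$ plus the total variation distance between the laws of their channel directions (Corollary \ref{cor:tv}). It also follows that connectivity alone does not determine the NS-assisted DoF in the Gaussian model of \cite{YJ1} (Corollary \ref{cor:cycle}).

The main contribution is the evaluation of the coupling rank. Every linear precoder gives a lower bound (Theorem \ref{thm:sir}). For Rician fading, the bound $\Delta$ given by weighted regularized zero-forcing is tight within a factor of $4$ and an additive $1$. It is asymptotically exact when $\Delta$ is large compared with $\log(2K)$ (Theorem \ref{thm:main}). Explicit formulas for large arrays follow (Corollaries \ref{cor:orth} and \ref{cor:iid}). In particular, a fully connected network can approach the $K$-fold gain of \cite{YJ1}.

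Classical converses have long used the freedom to correlate the users' channels; see \cite{BB} for the fading MIMO BC and \cite{Lin} for couplings of scalar fading laws. Our matrix problem is related to unbiased low-rank approximation \cite{BCH,Liu}, where the mean of a low-rank random matrix is prescribed and its second moments are optimized. The lower bound by $\Delta$ is a rank--moment inequality of the kind used there. The converse needs more, because the entire law of every row must be reproduced exactly.

\subsection{Notation}
Logarithms are natural, and $[K]=\{1,\dots,K\}$. Vectors are columns. We write $\|\cdot\|_F$ for the Frobenius norm, $\col(F)$ for the column space of $F$, and $\preceq$ for the semidefinite order on symmetric matrices. Differential entropy is $\mathsf h(\cdot)$, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. For $S\subseteq[K]$, $\mathbf G_S$ is the matrix with rows $G_k^\top$, $k\in S$, and $M_S=\prod_{k\in S}M_k$.

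\section{Problem Formulation}
\subsection{CoMP BC with general fading}\label{sec:model}
A transmitter (Tx) with $B$ antennas serves receivers Rx-$1,\dots,$ Rx-$K$. At time $\tau$ it sends $X^{(\tau)}\in\R^B$, and Rx-$k$ observes
\begin{equation}
\overline Y_k^{(\tau)}=\big(Y_k^{(\tau)},G_k^{(\tau)}\big),\qquad Y_k^{(\tau)}=\ip{G_k^{(\tau)}}{X^{(\tau)}}+Z_k^{(\tau)}.
\end{equation}
Here $Z_k^{(\tau)}\sim\N(0,1)$, and $G_k^{(\tau)}$ has a law $\mu_k$ on $\R^B$ with finite second moment. All these variables are independent of each other and of the inputs. The Tx knows the laws $\mu_k$ but not the realizations. Over $n$ channel uses it must satisfy $\frac1n\sum_\tau\E\|X^{(\tau)}\|^2\le P$. The laws do not depend on $P$.

\subsection{Coding schemes and DoF}
We use the framework of \cite{YJ1}. The messages $W_k$ are independent and uniform on $[M_k]$. A classical scheme consists of an encoder and $K$ separate decoders. An NS-assisted scheme is a measurable conditional p.m.f.
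\[
\mathcal Z\big(x^{[n]},\widehat w_1,\dots,\widehat w_K\mid (w_1,\dots,w_K),\overline y_1^{[n]},\dots,\overline y_K^{[n]}\big)
\]
with finite output alphabets. The Tx enters the messages and transmits its output $x^{[n]}$. Rx-$k$ enters its observations and obtains $\widehat w_k$. The NS condition is that summing over the output of any one party removes the dependence on that party's input. Consequently the outputs of any set of parties have a law that depends only on the inputs of that set.

Rates $R_k$ are achievable if some sequence of schemes has $\liminf\frac1n\log M_k\ge R_k$ and $\Pr(\widehat W_k\ne W_k)\to0$ for every $k$. A tuple $d\in\R_+^K$ is an achievable DoF tuple if there are achievable rates with $\liminf_{P\to\infty}R_k(P)/(\frac12\log P)\ge d_k$ for every $k$. With NS assistance, the closure of the set of such tuples is $\mathcal D^{\NS}$, and $d_\Sigma^{\NS}$ is the maximum of $\sum_kd_k$ over it. The classical sum-DoF is $d_\Sigma$. Limits in $K$ or $B$ are always taken after the limit in $P$.

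\subsection{Rician CoMP BC}
\begin{definition}[Rician network]
The Rician network with line-of-sight vectors $h_1,\dots,h_K\in\R^B$ has $\mu_k=\N(h_k,I_B)$. The matrix $\mathbf H$ with rows $h_k^\top$ is fixed and known to all parties. The Rice factor of Rx-$k$ is $\|h_k\|^2/B$.
\end{definition}
Every channel coefficient is nonzero with probability one, so this network is fully connected. One may also view $h_k$ as a channel estimate whose error does not shrink with $P$.

\section{Results}
\subsection{DoF region for general fading}
\begin{definition}[Coupling rank]
For $S\subseteq[K]$, let $\rho(S)=\inf\E[\rank\mathbf G_S]$, where the infimum is over all joint laws of $(G_k)_{k\in S}$ with marginals $\mu_k$.
\end{definition}

\begin{theorem}[DoF region]\label{thm:region}
For the channel of Section \ref{sec:model},
\begin{equation}
\mathcal D^{\NS}=\Big\{d\in\R_+^K\ \Big|\ \sum_{k\in S}d_k\le\rho(S)\ \text{ for all nonempty } S\subseteq[K]\Big\}.
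\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:region}. It is given in full because \cite{YJ3} treats finite alphabets. The first consequence identifies exactly when the sum-DoF stays at $1$.

\begin{corollary}\label{cor:tv}
Suppose that $G_k\ne0$ almost surely for every $k$, and let $\bar\mu_k$ be the law of the line spanned by $G_k$. If $K=2$, then $d_\Sigma^{\NS}=1+\mathrm{TV}(\bar\mu_1,\bar\mu_2)$. For any $K$, $d_\Sigma^{\NS}=1$ if and only if $\bar\mu_1=\dots=\bar\mu_K$.
\end{corollary}
\begin{proof}
Each $\rho(\{k\})$ is $1$. Two nonzero vectors have rank $1$ if their lines agree, and rank $2$ otherwise. Any coupling of the lines extends to a coupling of the vectors. A maximal coupling therefore gives $\rho(\{j,k\})=1+\mathrm{TV}(\bar\mu_j,\bar\mu_k)$, and by Theorem \ref{thm:region} users $j$ and $k$ alone can attain this sum. If all the $\bar\mu_k$ agree, a common line gives $\rho([K])=1$.
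\end{proof}

In the Gaussian model of \cite{YJ1}, the nonzero coefficients are i.i.d.\ with a bounded density $f$ whose support is bounded and stays away from zero. The DoF of tree networks do not depend on $f$ \cite{YJ1}. This fails once there is a cycle.

\begin{corollary}\label{cor:cycle}
In that model, let $K=B=3$ and let the connectivity matrix have rows $(*,*,0)$, $(0,*,*)$, $(*,0,*)$. Then $d_\Sigma^{\NS}=2$ if $f$ is symmetric about zero, and $d_\Sigma^{\NS}=3$ if $f$ is supported on positive numbers.
\end{corollary}
\begin{proof}
Any two rows are linearly independent, so $d_\Sigma^{\NS}\ge2$. If $f$ is symmetric, take $a,b,c$ i.i.d.\ with density $f$. The rows $(a,b,0)$, $(0,b,c)$, $(a,0,-c)$ form a coupling of rank $2$. If all coefficients are positive, the determinant $G_{11}G_{22}G_{33}+G_{12}G_{23}G_{31}$ is positive under every coupling, so $\rho(S)=|S|$ for all $S$.
\end{proof}
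This pattern has min-rank $2$ over every field. Hence the finite-field min-rank bound of \cite{YJ1} does not extend to the Gaussian model.

\subsection{From signal-to-interference ratios to DoF}
Suppose a classical Tx sends independent Gaussian streams along fixed vectors $v_1,\dots,v_K$, and the receivers treat interference as noise. Put $\mathrm{SIR}_k=\ip{G_k}{v_k}^2/\sum_{j\ne k}\ip{G_k}{v_j}^2$. Then the rate of Rx-$k$ is at most $\frac12\E\log(1+\mathrm{SIR}_k)$, however large $P$ is. With NS assistance, the same ratios guarantee $\E[\mathrm{SIR}_k/(1+\mathrm{SIR}_k)]$ degrees of freedom.

\begin{theorem}[Precoder achievability]\label{thm:sir}
For the channel of Section \ref{sec:model} and any $v_1,\dots,v_K\in\R^B$, the tuple
\begin{equation}\label{eq:sir}
d_k=\E\left[\frac{\ip{G_k}{v_k}^2}{\sum_{j=1}^K\ip{G_k}{v_j}^2}\right],\qquad k\in[K],
\end{equation}
with the convention $0/0=0$, belongs to $\mathcal D^{\NS}$.
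\end{theorem}
\begin{proof}
We use the rank inequality of Fan and Hoffman \cite{FH}, whose proof is short. Fix $S$ and a coupling. The vectors $a_k=(\ip{G_k}{v_j})_{j\in[K]}$, $k\in S$, span a subspace of $\R^K$ of dimension at most $\rank\mathbf G_S$. Let $\Pi$ be the orthogonal projection onto it, and let $e_k$ be the $k$th coordinate vector. Then $\ip{a_k}{e_k}^2=\ip{a_k}{\Pi e_k}^2\le\|a_k\|^2\,\Pi_{kk}$, and so
\[
\sum_{k\in S}\frac{\ip{a_k}{e_k}^2}{\|a_k\|^2}\le\tr\Pi\le\rank\mathbf G_S .
\]
The $k$th term depends only on $G_k$, so its mean is $d_k$ under every coupling. Thus $\sum_{k\in S}d_k\le\rho(S)$, and Theorem \ref{thm:region} applies.
\end{proof}
The precoder serves only to certify that the coupling rank is large. The NS-assisted scheme of Appendix \ref{app:region} does no beamforming.

\subsection{Rician networks}
The classical benchmark is the DoF collapse of \cite{DJ}. That result assumes bounded channel coefficients, so Appendix \ref{app:classical} adapts its argument to Gaussian fading.

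\begin{lemma}\label{lem:classical}
Every Rician network has classical sum-DoF $d_\Sigma=1$.
\end{lemma}

\begin{definition}[Effective dimension]
For a probability vector $p$ on $[K]$, let $A_p=\sum_kp_kh_kh_k^\top$. Define
\begin{equation}\label{eq:Delta}
\Delta=\Delta(\mathbf H)=\max_p\ \tr\big[A_p(I+A_p)^{-1}\big].
\end{equation}
\end{definition}
This is a concave maximization over a simplex. For fixed $p$, the objective is known in statistics as the effective degrees of freedom of ridge regression \cite{HTF}.

\begin{theorem}[Rician sum-DoF]\label{thm:main}
For every $K$, $B$ and $\mathbf H$, the Rician network satisfies
\begin{equation}\label{eq:main}
\Delta\ \le\ d_\Sigma^{\NS}\ \le\ \rho([K])\ \le\ \min\Big\{4\Delta+1,\ \big(\sqrt\Delta+5+\sqrt{8\log(2K)}\big)^2\Big\}.
\end{equation}
In particular, $d_\Sigma^{\NS}/\Delta\to1$ along any sequence of Rician networks with $\Delta/\log(2K)\to\infty$.
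\end{theorem}
\begin{proof}
The middle inequality is part of Theorem \ref{thm:region}, and the two bounds on $\rho([K])$ are proved in Appendix \ref{app:converse}. For the lower bound, let $p$ attain \eqref{eq:Delta} and put $A=A_p$. Apply Theorem \ref{thm:sir} to $v_k=\sqrt{p_k}\,(I+A)^{-1}h_k$, a weighted form of regularized zero-forcing \cite{PHS}. In \eqref{eq:sir}, use $a^2/b\ge2ca-c^2b$ with $c=\sqrt{p_k}$. Since $\sum_kp_k\E[G_kG_k^\top]=I+A$,
\[
\sum_kd_k\ \ge\ 2\sum_k\sqrt{p_k}\,\ip{h_k}{v_k}-\sum_jv_j^\top(I+A)v_j\ =\ 2\Delta-\Delta.\qedhere
\]
\end{proof}

We add three comments.
\begin{enumerate}
\item The theorem applies to every subnetwork. It therefore estimates each $\rho(S)$, and with them the whole DoF region.
\item The coupling rank is unchanged if all $G_k$ undergo the same invertible linear map, or if each is multiplied by its own nonzero constant. So \eqref{eq:main} also covers $\mu_k=\N(h_k,\sigma_k^2\Sigma)$ with $\sigma_k>0$ and $\Sigma$ positive definite, after $h_k$ is replaced by $\Sigma^{-1/2}h_k/\sigma_k$.
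\item The lower bound uses only the first two moments of the fading. The converse shows that, when $\Delta$ is large compared with $\log(2K)$, requiring exactly Gaussian rows forces no further rank to leading order.
\end{enumerate}

The converse starts from a dual expression for $\Delta$.

\begin{lemma}\label{lem:dual}
$\displaystyle\Delta=\min_{0\preceq Q\preceq I}\Big\{\|I-Q\|_F^2+\max_k\|Qh_k\|^2\Big\}$.
\end{lemma}
\begin{proof}
The function $\|I-Q\|_F^2+\sum_kp_k\|Qh_k\|^2=B-2\tr Q+\tr[Q(I+A_p)Q]$ is affine in $p$ and convex in $Q$. For fixed $p$ it is minimized by $Q=(I+A_p)^{-1}$, with value $\tr[A_p(I+A_p)^{-1}]$. Both variables range over compact convex sets, so the minimax theorem applies.
\end{proof}

\subsection{Large arrays}
\begin{corollary}[Orthogonal lines of sight]\label{cor:orth}
Let $K\le B$, and let the $h_k$ be orthogonal with a fixed common Rice factor $\kappa>0$. Then $\Delta=K\kappa B/(K+\kappa B)$. For fixed $K$, $d_\Sigma^{\NS}/d_\Sigma\to K$ as $B\to\infty$. For $K=B\to\infty$, $d_\Sigma^{\NS}/K\to\kappa/(1+\kappa)$.
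\end{corollary}
\begin{proof}
The objective in \eqref{eq:Delta} is $\sum_kp_k\kappa B/(1+p_k\kappa B)$, which is largest for uniform $p$. Now use Theorem \ref{thm:main}, Lemma \ref{lem:classical} and $d_\Sigma^{\NS}\le K$.
\end{proof}
In the square case, the limiting DoF per user is the fraction of the channel power that lies in the line of sight.

\begin{corollary}[Random lines of sight]\label{cor:iid}
Fix $\kappa,\gamma>0$. Draw $\mathbf H$ with i.i.d.\ $\N(0,\kappa)$ entries and hold it fixed. As $K\to\infty$ with $B/K\to\gamma$, the ratio $d_\Sigma^{\NS}/K$ converges in probability to the smaller root $\delta$ of
\begin{equation}
\delta=\kappa(1-\delta)(\gamma-\delta).
\end{equation}
\end{corollary}
\begin{proof}
Let $A=\mathbf H^\top\mathbf H/K$, $Q=(I+A)^{-1}$ and $\Delta_0=\tr[AQ]\le\Delta$. The Marchenko--Pastur law, in its $\eta$-transform form \cite{TV}, says that $\frac1K\tr(I+\mathbf H\mathbf H^\top/K)^{-1}$ converges to the solution $\eta\in(0,1)$ of $1-\eta=\gamma\kappa\eta/(1+\kappa\eta)$. Hence $\Delta_0/K\to1-\eta=\delta$.

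Put $T=\mathbf HQ^2\mathbf H^\top/K$. Then $0\preceq T\preceq I/4$, $\|Qh_k\|^2=KT_{kk}$, and $\Delta_0=\|I-Q\|_F^2+\tr T$. Lemma \ref{lem:dual} gives
\[
0\le\frac{\Delta-\Delta_0}{K}\le\max_kT_{kk}-\frac{\tr T}{K}.
\]
The law of $T$ is invariant under orthogonal conjugation. Given its spectrum, each $T_{kk}$ is therefore a $1$-Lipschitz function of a uniform unit vector in $\R^K$, with mean $\tr T/K$. By concentration on the sphere and a union bound, the right side tends to $0$ in probability. Thus $\Delta/K\to\delta>0$, and Theorem \ref{thm:main} completes the proof.
\end{proof}
For $\gamma=1$, the Rice factors $\kappa=2$ and $\kappa=12$ give $\delta=1/2$ and $\delta=3/4$. The classical sum-DoF is $1$ in both cases.

\section{Conclusion}
NS assistance can increase the DoF of a broadcast network in which no link is missing and no coefficient is known exactly. The Rice factor has no effect on the classical DoF, yet it determines the NS-assisted DoF per user in the large arrays considered here. Two questions remain. We do not know whether $d_\Sigma^{\NS}/\Delta\to1$ under the sole condition $\Delta\to\infty$, which would allow exponentially many users. We also have no sharp formula for zero-mean Gaussian fading with user-dependent covariances, although Theorems \ref{thm:region} and \ref{thm:sir} apply to it. Our achievability results use general NS boxes, and we make no claim that entanglement can realize them.

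\appendix
\section{Proof of Theorem \ref{thm:region}}\label{app:region}
\subsection{Converse}
We combine the same-marginals property \cite{YJ1} with a hypothesis-testing argument as in \cite{Matthews}. Fix $S$, and replace the joint fading law of the users in $S$ by any coupling. By the NS condition, the law of $(W_k,\widehat W_k)$ involves only the marginal channel to Rx-$k$. So the error probabilities are unchanged, and $\Pr(\widehat W_S=W_S)\ge1-\epsilon_n$ with $\epsilon_n\to0$. Let $\mathsf P$ be the resulting law of $(W_{[K]},X^{[n]},\overline Y_S^{[n]},\widehat W_S)$.

Define $\mathsf Q$ by giving the same box observations that are independent of $(W_{[K]},X^{[n]})$. At each time, $\mathbf G=\mathbf G_S$ is drawn from the coupling and $Y_S$ from $\N(0,I+P\mathbf G\mathbf G^\top)$. By the NS condition, $\mathsf Q(\widehat W_S=W_S)=1/M_S$. The two laws differ only in the channel. Since $\mathbf G^\top(I+P\mathbf G\mathbf G^\top)^{-1}\mathbf G\preceq I/P$,
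\[
D\big(\N(\mathbf Gx,I)\,\big\|\,\N(0,I+P\mathbf G\mathbf G^\top)\big)\le\tfrac12\log\det(I+P\mathbf G\mathbf G^\top)+\frac{\|x\|^2}{2P}.
\]
Data processing and the power constraint now give
\[
(1-\epsilon_n)\log M_S-\log2\le D(\mathsf P\|\mathsf Q)\le\frac n2\Big(\E\log\det(I+P\mathbf G\mathbf G^\top)+1\Big).
\]
By dominated convergence, $\E\log\det(I+P\mathbf G\mathbf G^\top)/\log P\to\E\rank\mathbf G$. Taking the infimum over couplings gives $\sum_{k\in S}d_k\le\rho(S)$.\hfill$\square$

\subsection{An authentication box}
The next lemma is a one-shot form of the authentication solution of \cite{YJ3}.

\begin{lemma}\label{lem:box}
Let $X$ have a finite alphabet, let $T_k(x,y_k)\in\{0,1\}$ be measurable tests, and let $M_k\ge8K$. Suppose that for all nonempty $S$ and all $(y_k)_{k\in S}$,
\begin{equation}\label{eq:false}
\Pr\big(T_k(X,y_k)=1\ \ \forall k\in S\big)\le2^{-K-2}/M_S .
\end{equation}
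Then there is an NS box whose Tx output has the law of $X$, and which gives $\widehat W_k=W_k$ whenever $T_k(X,y_k)=1$.
\end{lemma}
\begin{proof}
Fix the receiver inputs. For $A\subseteq S$, let $t_{A,S}$ be the probability that the users in $S$ who pass their tests are exactly those in $A$. By \eqref{eq:false}, $t_{\emptyset,S}\ge1/2$. Put $b_\emptyset=1$, and define $b_S$ recursively by
\begin{equation}\label{eq:rec}
\sum_{A\subseteq S}t_{A,S}\,b_{S\setminus A}=1/M_S .
\end{equation}
Then $b_S$ depends only on the inputs of $S$. By induction, $1/2\le M_Sb_S\le2$: the terms of \eqref{eq:rec} with $A\ne\emptyset$ are nonnegative, and their sum is at most $2^K\cdot2^{-K-2}\cdot2/M_S=1/(2M_S)$. It follows that
\[
\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,b_{S'}\ \ge\ \frac1{M_S}\Big(\frac12-2\big[(1+\tfrac1{8K})^K-1\big]\Big)>0.
\]
By M\"obius inversion, these numbers are the probabilities $\Pr(\mathcal U=S)$ of a random set $\mathcal U\subseteq[K]$ with $\Pr(\mathcal U\supseteq S)=b_S$. The law of $\mathcal U\cap S$ depends only on the inputs of $S$.

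The box draws $X$ and $\mathcal U$ independently. If $T_k=1$ or $k\in\mathcal U$, it gives Rx-$k$ the correct message. Otherwise it gives an independent, uniformly chosen wrong message. After summing over $\widehat w_k$, nothing depends on $y_k$. After summing over $x$, \eqref{eq:rec} says that all users in $S$ are correct with probability $1/M_S$, for every $S$. The decoded messages are then independent and uniform, whatever the true messages are. Hence the box is NS.
\end{proof}

\subsection{Achievability}
Fix $\epsilon>0$. For a matrix $\mathbf g$, let $N_\theta(\mathbf g)$ be the number of its singular values that exceed $\theta$.

\medskip\noindent\emph{[Approximate couplings].} There is a $\theta>0$ with the following property. For every $S$, and every joint law whose marginals are within L\'evy--Prokhorov distance $\theta$ of the $\mu_k$,
\begin{equation}\label{eq:robust}
\E N_\theta(\mathbf G_S)\ge\rho(S)-\epsilon .
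\end{equation}
Otherwise, for some $S$ there are violating laws $\pi_i$ with $\theta_i\to0$. Their marginals converge weakly, so they are tight, and a subsequence converges to a coupling $\pi$. For each fixed $\theta>0$, lower semicontinuity of $N_\theta$ gives $\E_\pi N_\theta\le\liminf\E_{\pi_i}N_{\theta_i}\le\rho(S)-\epsilon$ along that subsequence. Letting $\theta\downarrow0$ gives $\E_\pi\rank\mathbf G_S\le\rho(S)-\epsilon$, a contradiction.

\medskip\noindent\emph{[One channel use].} Let $m=\lfloor\sqrt{P/B}\rfloor$, and let $X$ be uniform on $[m]^B$, so that $\|X\|^2\le P$. There is a constant $C=C(\theta,B)\ge1$ such that, for every matrix $\mathbf g$ with $B$ columns and every vector $y$,
\begin{equation}\label{eq:small}
\E\exp(-\|y-\mathbf gX\|^2)\le C\,m^{-N_\theta(\mathbf g)} .
\end{equation}
To see this, let $r=N_\theta(\mathbf g)\ge1$, and let the columns of $V$ be the top $r$ right singular vectors. Then $\|y-\mathbf gx\|\ge\theta\|V^\top x-a\|$ for some $a$ that does not depend on $x$. By the Cauchy--Binet formula, some $r\times r$ submatrix of $V$ has squared determinant at least $2^{-B}$. Its singular values are at most $1$, so each is at least $2^{-B/2}$. Let $x_0$ consist of the corresponding $r$ coordinates of $x$, and fix the other coordinates. Then $\|y-\mathbf gx\|^2\ge\theta^22^{-B}\|x_0-a'\|^2$ for some $a'$. The sum of $\exp(-\theta^22^{-B}\|x_0-a'\|^2)$ over $x_0\in\mathbb Z^r$ is bounded uniformly in $a'$, which proves \eqref{eq:small}.

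\medskip\noindent\emph{[The tests].} Let $X^{[n]}$ consist of $n$ independent copies of $X$. Rx-$k$ passes its test if
\[
\sum_{\tau=1}^n\big(y_k^{(\tau)}-\ip{g_k^{(\tau)}}{X^{(\tau)}}\big)^2\le2n
\]
and the empirical law of $g_k^{[n]}$ is within distance $\theta$ of $\mu_k$. The true observations pass with probability tending to $1$, by the law of large numbers.

Now fix arbitrary inputs for the users in $S$. If one of them violates the empirical-law condition, then they cannot all pass. Otherwise \eqref{eq:robust} applies to the empirical joint law of their fading inputs. Markov's inequality and \eqref{eq:small} give
\[
\Pr(\text{all users in $S$ pass})\le e^{2nK}\prod_{\tau=1}^nC\,m^{-N_\theta(\mathbf g_S^{(\tau)})}\le(e^{2K}C)^n\,m^{-n(\rho(S)-\epsilon)} .
\]
Let $d$ satisfy the inequalities of Theorem \ref{thm:region}. Serve only the users with $d_k>2\epsilon$, and take $M_k=\lfloor m^{n(d_k-2\epsilon)}\rfloor$. For a nonempty set $S$ of these users, $M_S$ times the probability above is at most $(e^{2K}Cm^{-\epsilon})^n$. For large $P$ this tends to $0$ with $n$, so Lemma \ref{lem:box} applies. The rates $\max(d_k-2\epsilon,0)\log m$ are therefore achievable. Let $P\to\infty$ and then $\epsilon\to0$.\hfill$\square$

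\section{Proof of Theorem \ref{thm:main}: Low-Rank Couplings}\label{app:converse}
Let $Q_0$ attain the minimum in Lemma \ref{lem:dual}.

\subsection{The bound $4\Delta+1$: a subspace of Poisson dimension}
\begin{lemma}\label{lem:poisson}
If $\|m_k\|^2\le\lambda$ for all $k$, then the laws $\N(m_k,I)$ have a coupling of expected rank at most $1+\lambda$.
\end{lemma}
\begin{proof}
Let $N(\cdot)$ be a Poisson process of rate $1/2$, and let $f_1,f_2,\dots$ be standard Gaussian vectors, all independent. We place every $G_k$ in the span of the first $1+2N(\lambda)$ of these vectors. The expected dimension of that span is at most $1+\lambda$.

Fix $k$, and write $m_k=\|m_k\|u$ with $u$ a unit vector. Put $r=1+2N(\|m_k\|^2)$ and
\[
\xi=(\ip{f_i}{u})_{i\le r},\qquad x=\sum_{i\le r}\frac{\xi_i}{\|\xi\|}\,f_i .
\]
Then $\ip xu=\|\xi\|$. Given $(r,\xi)$, the component of $x$ orthogonal to $u$ is standard Gaussian on $u^\perp$. A noncentral $\chi^2$ variable with one degree of freedom and noncentrality $s$ has the law of a central $\chi^2$ variable with $1+2N(s)$ degrees of freedom. Thus $\|\xi\|$ is distributed as $|\zeta|$, where $\zeta\sim\N(\|m_k\|,1)$. Using fresh randomness, draw a sign $\sigma$ from the conditional law of the sign of $\zeta$ given $|\zeta|=\|\xi\|$. Multiplying by $\sigma$ leaves the orthogonal component standard Gaussian and independent of $\sigma\|\xi\|$. So $G_k=\sigma x$ has law $\N(m_k,I)$.
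\end{proof}

Let $V$ be spanned by the eigenvectors of $Q_0$ with eigenvalue at most $1/2$. Then $\dim V\le4\|I-Q_0\|_F^2$, and the projection of $h_k$ onto $V^\perp$ has squared norm at most $4\|Q_0h_k\|^2$. Couple the components of the $G_k$ in $V^\perp$ by Lemma \ref{lem:poisson}, and draw their components in $V$ independently. This gives
\[
\rho([K])\le4\|I-Q_0\|_F^2+1+4\max_k\|Q_0h_k\|^2=4\Delta+1 .
\]

\subsection{The sharp bound: an anisotropic random subspace}
We construct one random subspace $\mathcal L$ such that, for each $k$ separately, $\mathcal L$ can be coupled with a vector $G_k\sim\N(h_k,I)$ that lies in $\mathcal L$ with probability at least $1-1/K$. Two standard facts are used.
\begin{enumerate}
\item[F1.] \cite{BLM} If $g$ is a standard Gaussian vector and $\phi$ is $1$-Lipschitz, then $\Var\phi(g)\le1$. For $t\ge0$, each of the events $\pm(\phi(g)-\E\phi(g))\ge t$ has probability at most $e^{-t^2/2}$.
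\item[F2.] (Gordon \cite{Gordon}) Let $\Omega$ be a nonempty closed set of unit vectors in $\R^B$, and put $\omega(\Omega)=\E\max_{u\in\Omega}\ip gu$ with $g\sim\N(0,I_B)$. If $F$ is a $B\times r$ standard Gaussian matrix, then
$\E\min_{u\in\Omega}\|F^\top u\|\ge\sqrt{r-1}-\omega(\Omega)$.
\end{enumerate}
The minimum in F2 is a $1$-Lipschitz function of $F$. Hence, for $t\ge0$,
\begin{equation}\label{eq:escape}
\omega(\Omega)+t\le\sqrt{r-1}\quad\Longrightarrow\quad\Pr\big(\exists u\in\Omega:\ F^\top u=0\big)\le e^{-t^2/2}.
\end{equation}

\medskip\noindent\emph{[Rounding the spectrum].} Let $J=\lfloor\sqrt\Delta\rfloor+1$. Round each eigenvalue $q$ of $Q_0$ to a multiple of $1/J$, downward if $q\le1/2$ and upward otherwise. Neither $q$ nor $1-q$ grows by more than a factor of $1+2/J$. The objective of Lemma \ref{lem:dual} is then at most $(1+2/J)^2\Delta\le(\sqrt\Delta+2)^2$. Next replace the eigenvalue $0$, if present, by a sufficiently small positive number. The result is an invertible matrix $Q$ with
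\begin{equation}\label{eq:Q}
\|I-Q\|_F^2+\max_k\|Qh_k\|^2\le(\sqrt\Delta+2)^2+1 .
\end{equation}
It has eigenspaces $V_1,\dots,V_L$ with eigenvalues $q_j\in(0,1]$, where $L\le J+1\le\sqrt\Delta+2$.

\medskip\noindent\emph{[The common subspace].} Set
\[
t=\sqrt{2\log(2K)},\qquad r=\big\lceil(\sqrt\Delta+4+2t)^2\big\rceil+1 .
\]
Let $F$ be a $B\times r$ standard Gaussian matrix. For each $j$, let $E_j$ be the span of two standard Gaussian vectors in $V_j$. All of these are independent. Define
\begin{equation}
\mathcal L=Q^{-1}\col(F)+E_1+\dots+E_L .
\end{equation}
Then $\dim\mathcal L\le r+2L$. Any orthogonal map that preserves each $V_j$ commutes with $Q$, and so preserves the law of $\mathcal L$.

\medskip\noindent\emph{[Orbits].} Fix a user and write $h=h_k$. For $x\in\R^B$, let $x_j$ be its component in $V_j$. Choose unit vectors $u_j\in V_j$ such that the component of $h$ in $V_j$ is $\eta_ju_j$ with $\eta_j\ge0$. Define
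\[
\alpha_j(x)=\ip{x}{u_j},\qquad x_j^\perp=x_j-\alpha_j(x)u_j,\qquad\beta_j(x)=\|x_j^\perp\| .
\]
Let $\Gamma$ be the compact group of orthogonal maps that preserve every $V_j$ and fix every $u_j$. Its orbits are the level sets of $(\alpha_j,\beta_j)_{j\le L}$, and it preserves the law $\N(h,I)$.

Draw $G\sim\N(h,I)$ independently of $F$ and the $E_j$. We claim that
\begin{equation}\label{eq:hit}
\Pr(\mathcal L\text{ meets the orbit }\Gamma G)\ge1-1/K .
\end{equation}
Consider the compact convex set
\[
\mathcal C=\{x:\ \alpha_j(x)=\alpha_j(G),\ \ \beta_j(x)\le\beta_j(G)\ \text{ for all }j\}.
\]
It suffices to find $x\in\mathcal C\cap Q^{-1}\col(F)$. Indeed, if $\dim V_j\ge2$, then almost surely $E_j$ contains a nonzero vector orthogonal to $u_j$. Adding a suitable multiple of it to $x$ raises $\beta_j(x)$ to $\beta_j(G)$, and changes none of the other invariants. If $\dim V_j=1$, then $\beta_j$ vanishes identically.

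\medskip\noindent\emph{[Meeting the convex set].} Condition on $G$, and let
\[
\Omega=\{u:\ \|u\|=1,\ \ \ip u{Qx}\ge0\ \text{ for all }x\in\mathcal C\}.
\]
If $\col(F)$ misses $Q\mathcal C$, a separating hyperplane gives some $u\in\Omega$ with $F^\top u=0$. This cannot happen if $\Omega$ is empty. Otherwise we bound $\omega(\Omega)$ by a distance to the polar cone, as in \cite{CRPW}. For $u\in\Omega$, $x\in\mathcal C$ and any $g$,
\[
\ip gu\le\ip{g+Qx}u\le\|g+Qx\| .
\]
Let $g\sim\N(0,I)$ be independent of $G$. Choose the point $x\in\mathcal C$ with $x_j^\perp=-\beta_j(G)\,g_j^\perp/\beta_j(g)$, taking $x_j^\perp=0$ when $\dim V_j=1$. This gives $\omega(\Omega)\le\phi(G)$, where
\[
\phi(G)=\E_g\Big[\sum_{j=1}^L\big(\alpha_j(g)+q_j\alpha_j(G)\big)^2+\big(\beta_j(g)-q_j\beta_j(G)\big)^2\Big]^{1/2}.
\]
The function $\phi$ is $1$-Lipschitz, because $x\mapsto(\alpha_j(x),\beta_j(x))_j$ is $1$-Lipschitz and $q_j\le1$.

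Now average over both $g$ and $G$. We have $\alpha_j(G)\sim\N(\eta_j,1)$. The variables $\beta_j(g)$ and $\beta_j(G)$ are i.i.d., with second moment $\dim V_j-1$ and, by F1, variance at most $1$. Therefore
\begin{align*}
\E\big(\alpha_j(g)+q_j\alpha_j(G)\big)^2&=1+q_j^2+q_j^2\eta_j^2\le q_j^2\eta_j^2+2,\\
\E\big(\beta_j(g)-q_j\beta_j(G)\big)^2&=(1-q_j)^2\,\E\beta_j(g)^2+2q_j\Var\beta_j(g)\le(1-q_j)^2\dim V_j+2 .
\end{align*}
Summed over $j$, the leading terms form the dual objective of Lemma \ref{lem:dual}. By Jensen's inequality and \eqref{eq:Q},
\[
(\E\phi(G))^2\le\|Qh\|^2+\|I-Q\|_F^2+4L\le\Delta+8\sqrt\Delta+13\le(\sqrt\Delta+4)^2 .
\]
By F1, $\phi(G)\le\sqrt\Delta+4+t$ except with probability $e^{-t^2/2}$. For every such $G$, \eqref{eq:escape} shows that $\col(F)$ meets $Q\mathcal C$ except with probability $e^{-t^2/2}$. Since $2e^{-t^2/2}=1/K$, this proves \eqref{eq:hit}.

\medskip\noindent\emph{[Restoring the exact law].} On the event in \eqref{eq:hit}, choose measurably a point $x\in\mathcal L\cap\Gamma G$. Off that event, put $x=G$. Let $R$ be Haar distributed on $\Gamma$ and independent of everything else. Then $R\mathcal L$ has the law of $\mathcal L$. Since $x$ and $G$ always lie in the same orbit, $Rx$ has the law of $RG$, which is exactly $\N(h,I)$. Moreover, $Rx\in R\mathcal L$ with probability at least $1-1/K$.

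\medskip\noindent\emph{[Joining the users].} For each $k$ we now have a joint law of a subspace and a vector with marginal $\N(h_k,I)$. The marginal of the subspace is the law of $\mathcal L$, which does not depend on $k$. Draw $\mathcal L$ once, and then draw each $G_k$ from its conditional law given $\mathcal L$. The rank of $\mathbf G_{[K]}$ is at most $\dim\mathcal L$ plus the number of $k$ with $G_k\notin\mathcal L$. Hence
\[
\rho([K])\le r+2L+1\le(\sqrt\Delta+4+2t)^2+2\sqrt\Delta+7\le(\sqrt\Delta+5+2t)^2 .
\]
As $2t=\sqrt{8\log(2K)}$, this is the second bound in \eqref{eq:main}.\hfill$\square$

\section{Proof of Lemma \ref{lem:classical}: Classical Coding}\label{app:classical}
Serving one user gives $d_\Sigma\ge1$. The converse follows the aligned images argument of \cite{DJ}. Constants below may depend on $\mathbf H$, $B$ and $K$, but not on the input law.

\medskip\noindent\emph{[One channel use].} Let $X$ be independent of the fading and noise, with $\E\|X\|^2=\Lambda$. We show that, for any two users $k$ and $l$,
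\begin{equation}\label{eq:ais}
\mathsf h(Y_k\mid G_k)-\mathsf h(Y_l\mid G_l)\le\log\log(e+\Lambda)+O(1).
\end{equation}
Fix $G_k=g$. Put $a=1+\|g\|$, $U=\lfloor\ip gX/a\rfloor$ and $p_i=\Pr(U=i)$. Then $\E U^2\le\ell^2$, where $\ell=\sqrt{2\Lambda+2}$, and
\begin{equation}\label{eq:up}
\mathsf h(Y_k\mid G_k=g)\le H(U)+\tfrac12\log\big(2\pi e(1+a^2)\big).
\end{equation}
For each $i$ with $p_i>0$, draw $x_i$ from the law of $X$ given $U=i$, independently of $U$. Then $x_U$ has the law of $X$. Conditioning on the list $(x_i)$ can only reduce $\mathsf h(Y_l\mid G_l)$, so fix the list. It satisfies $\|x_i-x_j\|\ge|i-j|-1$. With $\varphi$ the standard normal density,
\[
\E\,\varphi\big(\ip{G_l}{x_i-x_j}+Z_l\big)\le\big(2\pi(2+\|x_i-x_j\|^2)\big)^{-1/2}\le\frac1{1+|i-j|}.
\]
Given $G_l$, the output has density $\sum_jp_j\varphi(y-\ip{G_l}{x_j})$. Jensen's inequality therefore gives
\[
\mathsf h(Y_l\mid G_l)\ge-\sum_ip_i\log s_i,\qquad s_i=\sum_j\frac{p_j}{1+|i-j|}.
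\]
Let $c_i=(1+i^2/\ell^2)^{-1}$. Two more uses of Jensen's inequality give
\[
H(U)-\mathsf h(Y_l\mid G_l)\le\sum_ip_i\log\frac{s_ic_i}{p_i}+\E\log\Big(1+\frac{U^2}{\ell^2}\Big)\le\log\sum_is_ic_i+\log2 .
\]
For every $j$, splitting the sum at $|i-j|=\ell$ shows that
\[
\sum_i\frac{c_i}{1+|i-j|}\le1+2\log(1+\ell)+\frac{1+\pi\ell}{\ell}=O\big(\log(e+\Lambda)\big).
\]
The same bound holds for $\sum_is_ic_i$. Combining this with \eqref{eq:up} and averaging over $g$ proves \eqref{eq:ais}.

\medskip\noindent\emph{[Many channel uses].} Let $\mathcal G$ denote all fading variables, and let $W_{\ge k}=(W_k,\dots,W_K)$. By Fano's inequality,
\begin{align*}
n\sum_kR_k-o(n)&\le\sum_kI\big(W_k;Y_k^{[n]}\mid W_{\ge k+1},\mathcal G\big)\\
&=\mathsf h(Y_K^{[n]}\mid\mathcal G)-\mathsf h(Y_1^{[n]}\mid W_{\ge1},\mathcal G)\\
&\qquad+\sum_{k=2}^K\Big[\mathsf h(Y_{k-1}^{[n]}\mid W_{\ge k},\mathcal G)-\mathsf h(Y_k^{[n]}\mid W_{\ge k},\mathcal G)\Big].
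\end{align*}
The first two terms total at most $\frac n2\log(1+P)+O(n)$. In each bracket, replace the outputs of Rx-$k$ by those of Rx-$(k-1)$ one time index at a time. The bracket becomes
\[
\sum_{\tau=1}^n\Big[\mathsf h\big(Y_{k-1}^{(\tau)}\mid C_\tau,G_{k-1}^{(\tau)}\big)-\mathsf h\big(Y_k^{(\tau)}\mid C_\tau,G_k^{(\tau)}\big)\Big].
\]
Here $C_\tau$ consists of $W_{\ge k}$, the outputs of Rx-$(k-1)$ before time $\tau$, those of Rx-$k$ after time $\tau$, and the fading at all times other than $\tau$. The pair $(X^{(\tau)},C_\tau)$ is independent of the fading and noise at time $\tau$, so \eqref{eq:ais} applies given $C_\tau$. Since $\log\log(e+\Lambda)$ is concave in $\Lambda$, the bracket is at most $n\log\log(e+P)+O(n)$. Hence $\sum_kR_k\le\frac12\log P+o(\log P)$, and $d_\Sigma\le1$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
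\bibitem{FF} O. Fawzi and P. Ferm\'e, ``Broadcast channel coding: Algorithmic aspects and non-signaling assistance,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2310.05515.
\bibitem{YJ1} Y. Yao and S. A. Jafar, ``Can non-signaling assistance increase the degrees of freedom of a wireless network?'' arXiv:2503.08597, 2025.
\bibitem{YJ2} Y. Yao and S. A. Jafar, ``Virtual signaling of CSIT via non-signaling assistance,'' arXiv:2506.17803, 2025.
\bibitem{YJ3} Y. Yao and S. A. Jafar, ``The capacity region of the broadcast channel with non-signaling assistance,'' arXiv:2607.27434, 2026.
\bibitem{Sato} H. Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{LSW} A. Lapidoth, S. Shamai, and M. Wigger, ``On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information,'' arXiv:cs/0605079, 2006.
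\bibitem{DJ} A. Gholami Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{BB} A. Bennatan and D. Burshtein, ``On the fading paper achievable region of the fading MIMO broadcast channel,'' arXiv:cs/0610021, 2006.
\bibitem{Lin} P.-H. Lin, E. A. Jorswieck, R. F. Schaefer, M. Mittelbach, and C. R. Janda, ``On stochastic orders and fast fading multiuser channels with statistical CSIT,'' arXiv:1712.03692, 2017.
\bibitem{BCH} L. P. Barnes, S. Cameron, and B. Howard, ``On unbiased low-rank approximation with minimum distortion,'' arXiv:2505.09647, 2025.
\bibitem{Liu} K. Liu, ``Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling,'' arXiv:2611.00787, 2026.
\bibitem{FH} K. Fan and A. J. Hoffman, ``Lower bounds for the rank and location of the eigenvalues of a matrix,'' \emph{National Bureau of Standards Applied Mathematics Series}, vol.~39, 1954.
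\bibitem{HTF} T. Hastie, R. Tibshirani, and J. Friedman, \emph{The Elements of Statistical Learning}, 2nd ed. Springer, 2009.
\bibitem{PHS} C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, ``A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I: Channel inversion and regularization,'' \emph{IEEE Trans. Commun.}, vol.~53, 2005.
\bibitem{TV} A. M. Tulino and S. Verd\'u, ``Random matrix theory and wireless communications,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~1, 2004.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1317, 1988.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
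\end{thebibliography}
\end{document}
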